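\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{clm}[lem]{Claim}
\newtheorem{fct}[lem]{Fact}
\newtheorem{defn}{Definition}
\newcommand{\F}{\mathcal F}
\newcommand{\U}{\mathcal U}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\epsilon}
\newcommand{\COND}{\mathsf{COND}}
\newcommand{\PCOND}{\mathsf{PCOND}}
\newcommand{\ICOND}{\mathsf{ICOND}}
\newcommand{\Count}{\mathrm{Count}}

\title{Counting with conditional samples from simple sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Canonne, Ron and Servedio showed that conditional samples from a distribution over $[N]$ can be used to approximate the probabilities of individual points. They also argued that algorithms should condition only on simple sets. With arbitrary sets the task is now known to take $\Theta(\log\log N)$ queries. We determine what simplicity costs.

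For \emph{every} family of query sets of dual VC dimension $d$, a $(1\pm\eps)$-approximation requires $\tilde\Omega((\log N/d)^2/\eps^2)$ adaptive queries, provided $\eps$ is not too small. This holds even for distributions that are uniform on a hidden set, where the task is approximate counting. For every $d$ we give a family and an algorithm that match the bound. In particular, no oracle of bounded VC dimension improves on the classical $\log^2N$ reduction from counting to sampling by more than $\mathrm{poly}(\log\log N)$ factors. The VC dimension needed for $(\log N)^{o(1)}$ queries is $(1\pm o(1))\log_2\log N$. We also characterize, by one combinatorial parameter, the intersection-closed families that allow counting with polylogarithmically many queries.
\end{abstract}

\section{Introduction}

\subsection{Background: Evaluating and counting with conditional samples}

An algorithm that sees only independent draws from a distribution $D$ over $[N]$ needs $N^{\Omega(1)}$ of them even for basic tasks. Canonne, Ron and Servedio~\cite{CRS}, and independently Chakraborty et al.~\cite{CFGM}, proposed to let the algorithm name a set $S$ and receive a draw from $D$ conditioned on $S$.

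One of the main tools of~\cite{CRS} turns this $\COND$ oracle into an approximate \emph{evaluation} oracle. Given a point $x$ outside a small exceptional set, it approximates $D(x)$ with $\tilde O(\log^5N)$ queries. Equivalence testing, distance estimation and the testing of all label-invariant properties reduce to evaluation~\cite{CRS,AFL25}. When $D$ is uniform on a hidden set $A$, evaluation amounts to approximating $|A|$. It therefore contains the problem of reducing counting to sampling.

There are two main methods. The first goes back to Jerrum, Valiant and Vazirani~\cite{JVV}. It descends through $\log N$ nested sets and multiplies the estimated ratios of their masses. It needs only intervals, and it costs $O(\log^2N)$ queries~\cite{Adar}. The second goes back to Stockmeyer~\cite{Sto}. It uses random sets, whose density is found by binary search. With this method Falahatgar et al.~\cite{FJOPS} refuted the conjecture of~\cite{CRS} that equivalence testing takes $(\log N)^{\Omega(1)}$ queries. Adar, Fischer and Levi~\cite{AFL25} then reduced the cost of evaluation to the optimal $\Theta(\log\log N)$.

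The exponentially faster method conditions on sets with no structure. Could some simple family also beat descent? Discs, unions of a few intervals, and low-degree curves over a finite field are all candidates. We show that no family of bounded VC dimension does.

\subsection{Oracles with a prescribed family of query sets}

\begin{defn}
Let $\F$ be a family of subsets of $[N]$ that includes $[N]$. Given $S\in\F$, the \emph{$\F$-oracle} for $D$ returns an independent draw from $D$ conditioned on $S$. If $D(S)=0$ it returns $\bot$, and the algorithm continues.
\end{defn}

The pairs give the $\PCOND$ oracle of~\cite{CRS}, and the intervals give its $\ICOND$ oracle. Our convention for null sets only strengthens the lower bounds, and our algorithms do not rely on it.

\begin{defn}
Let $\eps\in(0,1]$. An \emph{$\eps$-estimate} of $w>0$ is a number in $[e^{-\eps}w,e^\eps w]$. We write $\Count_\eps(\F)$ for the least $q$ such that some adaptive $q$-query algorithm, given the $\F$-oracle for the uniform distribution $\U_A$ on any nonempty $A\subseteq[N]$, outputs an $\eps$-estimate of $|A|$ with probability at least $2/3$.

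An \emph{$(\eps,\kappa)$-evaluator} receives a point $x$ and the oracle for an arbitrary $D$. For all $x$ outside a set of $D$-mass at most $\kappa$, it outputs an $\eps$-estimate of $D(x)$ with probability at least $2/3$.
\end{defn}

\noindent{\bf Motivation and discussion.}
The authors of~\cite{CRS} asked for algorithms with simple query sets, and noted that simplicity can be measured in many ways. Later work has mostly treated one family at a time. We use a measure that applies to all families. The \emph{dual VC dimension} $\dim^*(\F)$ is the largest number of sets of $\F$ whose Venn diagram has no empty cell. It is at most $\log N$, and it is less than $2^{v+1}$ when $\F$ has VC dimension $v$~\cite{Ass}. It is bounded for pairs and intervals, and for boxes, balls and halfspaces in fixed dimension.

\subsection{Our results}

Logarithms are to base 2. The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors polynomial in $\log\log N$, $\log(1/\eps)$ and $\log(1/\kappa)$. Table~\ref{tab} gives a summary.

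\begin{table}[t]\centering\small\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|p{4.6cm}|p{5.3cm}|p{4.7cm}|}\hline
{\bf Query sets}&{\bf Our results}&{\bf Earlier work}\\\hline
Any family with $\dim^*\le d$&$\tilde\Omega((\log N/d)^2)$, attained for every $d$&$\Omega(\log\log N)$ \cite{AFL25}\\\hline
Any family of bounded VC dimension&$\tilde\Omega(\log^2N)$&$\Omega(\log^2N)$ for evaluation with prefix sets \cite{Adar}\\\hline
Unions of $k$ intervals&$\tilde\Theta((\log N/\log 2k)^2)$&$O(\log^2N)$ \cite{Adar}\\\hline
A family of VC dimension $(1+o(1))\log\log N$&$O(\log\log N\cdot\log\log\log N)$&$O(\log\log N)$ with arbitrary sets \cite{AFL25}\\\hline
Any intersection-closed family with splitting number $s$&$\Omega(s^{1/3})$ and $O(s\log^2N\cdot\log(s\log N))$&Particular families \cite{RT}\\\hline
\end{tabular}
\caption{Queries needed for approximate counting, for constant $\eps$.}\label{tab}
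\end{table}

\subsubsection{The trade-off between dimension and queries}

Our main result is a lower bound for all oracles at once.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ for which the following holds. Let $\dim^*(\F)\le d$, where $1\le d\le\log N$, and let $\eps\in(0,1]$. Put $\Lambda=(\log N)/d$, and suppose that $\Lambda\ge C\log^2(2\Lambda/\eps)$. Then
\[
\Count_\eps(\F)=\Omega\left(\frac{\Lambda^2}{\eps^2\log^4(2\Lambda/\eps)}\right).
\]
\end{thm}

\begin{cor}\label{cor}
The same bound holds for $(\eps,1/4)$-evaluators, and for estimating entropy to within $\eps$ nats. With $\eps=1$, it holds for testing the property ``$D$ has support size at most $w$'' at distance $1/2$, for a suitable $w$.
\end{cor}

Up to the hidden factors, the dependence on $N$, $d$ and $\eps$ is optimal.

\begin{thm}\label{thm:upper}
For every integer $1\le d\le\log N$ there is a family $\F_d$ with $\dim^*(\F_d)\le d$ that admits an $(\eps,\kappa)$-evaluator with $\tilde O((\log N/d)^2/(\kappa\eps^2))$ queries. Each of its sets is a union of at most $2^{d-1}$ intervals. In particular, $\Count_\eps(\F_d)=\tilde O((\log N/d)^2/\eps^2)$.
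\end{thm}

For example, $t$ unions of $k$ intervals form at most $2kt+1$ cells, so this family has $\dim^*=O(\log 2k)$. The two theorems then give the third row of Table~\ref{tab}.

As a second example, place the $N$ points anywhere in $\mathbb R^a$, and allow all Boolean combinations of $k$ polynomial inequalities of degree $\Delta$. Any $t$ such sets form $O(tk\Delta)^a$ cells~\cite{War}, so $\dim^*=O(a\log(2ak\Delta))$. For fixed $a$, counting thus needs $\log^{2-o(1)}N$ queries even if $k$ and $\Delta$ are polylogarithmic.

The ordinary VC dimension has a sharp threshold.

\begin{thm}\label{thm:vc}
Fix $\eps,\gamma\in(0,1)$. Every family of VC dimension at most $(1-\gamma)\log\log N$ has $\Count_\eps\ge(\log N)^{2\gamma-o(1)}$. Some family of VC dimension at most $(1+o(1))\log\log N$ has $\Count_\eps=O(\log\log N\cdot\log\log\log N)$.
\end{thm}

\subsubsection{Which oracles can count}

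Pairs and intervals both have bounded dimension, but only intervals allow counting with polylogarithmically many queries. A second parameter explains this.

\begin{defn}
The \emph{splitting number} $s(\F)$ is the least positive integer $s$ such that every distribution $\mu$ on $[N]$ has either a point of mass at least $1/s$, or a set $S\in\F$ with $1/s\le\mu(S)\le1/2$.
\end{defn}

It is at most 4 for intervals and for subcubes, and it is $\Theta(N)$ for pairs. All three families are \emph{intersection-closed}, meaning that the intersection of two members is a member whenever it has at least two points.

\begin{thm}\label{thm:split}
Let $s=s(\F)$. Every family satisfies $\Count_\eps(\F)=\Omega(s^{1/3})$. If $\F$ is intersection-closed, then
\[
\Count_\eps(\F)=O\big(s\log^2N\cdot(\eps^{-2}+\log(s\log N))\big).
\]
\end{thm}

Thus an intersection-closed family allows polylogarithmic counting if and only if its splitting number is polylogarithmic, and then descent always works. This is a black-box converse to the theorem of~\cite{JVV} that sampling implies counting for self-reducible problems. If the VC dimension is also bounded and $\eps$ is constant, Theorems~\ref{thm:main} and~\ref{thm:split} determine the complexity up to a polynomial:
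\[
(s\log^2N)^{1/4-o(1)}\le\Count_\eps(\F)\le(s\log^2N)^{1+o(1)}.
\]

\subsubsection{A high-level discussion of the lower bound}

We must construct hard instances for a family of which we know only the dimension. Our hidden set consists of the leaves of a random tree of depth $L=\tilde\Theta(\log N/d)$, in which each node has $\mathrm{Poisson}(\lambda)$ children. We embed the tree so that no set of $\F$ is likely to cut through a subtree that the algorithm has not yet visited. The dimension bound is used only for this embedding.

A query then consists of whole unvisited subtrees and a few known leaves. Subtrees shrink by a factor of about $\lambda$ per level, so the answer is governed by the highest level present. We show that all the information it carries about $\lambda$ can be generated from \emph{one exponential random variable of rate $\lambda$}. Since the set has about $\lambda^L$ points, counting requires estimating $\lambda$ to relative error $\eps/L$. This takes $\Omega(L^2/\eps^2)$ exponential samples.

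\subsection{The work of Adar, and of Ron and Tsur}

The closest lower bound is due to Adar~\cite{Adar}, who proved that evaluation with \emph{prefix} sets takes $\Omega(\log^2N/\eps^2)$ queries. Prefix sets form a single known tree, and his hard distributions perturb the probabilities along its edges. Theorem~\ref{thm:main} loses lower-order factors against this bound, but it assumes no tree and holds for uniform distributions. For other restricted oracles,~\cite{AFL25} derives lower bounds from equivalence testing. For intervals that route cannot exceed $\tilde O(\log N)$, by the tester of~\cite{AFL24}.

Ron and Tsur~\cite{RT} formulated the hidden set problem with restricted query sets. They gave $\mathrm{polylog}|A|$-query algorithms for intervals, grids and subcubes. They asked whether the bound for intervals can be reduced, as it can for arbitrary sets, and proposed studying other families. Theorem~\ref{thm:L} below gives a lower bound of $\Omega((\log|A|/\log\log|A|)^2)$ for intervals once $N$ is large enough.

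Support size estimation with arbitrary sets, and with sets of bounded size, is studied in~\cite{ACK,CKM}. Biswas et al.~\cite{BBCS} proved a polynomial lower bound for a label-invariant property under $\PCOND$. We credit borrowed techniques where we use them.

\section{Preliminaries}

\subsection{Definitions}

A set \emph{separates} two points if it contains exactly one of them. Let $\sigma$ be a distribution on $\F$. The \emph{$\sigma$-diameter} of $V\subseteq[N]$ is the maximum, over $x,y\in V$, of the probability that $S\sim\sigma$ separates $x$ and $y$.

A \emph{Poisson family of mean $\alpha$} is a multiset of $\mathrm{Poisson}(\alpha)$ many independent, identically distributed objects. Relative entropy is measured in nats.

\subsection{Useful tools}

Haussler~\cite{Hau} proved the following packing bound. In a class of VC dimension at most $d$ over a probability space, at most $e(d+1)(2e/\delta)^d$ sets can have all pairwise symmetric differences of measure at least $\delta$. Apply this to the class of sets $\{S\in\F:x\in S\}$, for $x\in[N]$, whose VC dimension is $\dim^*(\F)$. Assigning every point to the nearest member of a maximal $\delta/2$-separated set gives the next lemma, since $e(d+1)(4e)^d\le60^d$.

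\begin{lem}\label{lem:pack}
Let $\dim^*(\F)\le d$, where $d\ge1$. For every $\sigma$ and every $\delta\in(0,1]$, the set $[N]$ can be partitioned into at most $(60/\delta)^d$ parts of $\sigma$-diameter at most $\delta$.
\end{lem}

We use two standard facts about the Poisson distribution. The first is Mecke's formula, which follows from $\alpha\Pr[X=k-1]=k\Pr[X=k]$ for $X\sim\mathrm{Poisson}(\alpha)$.

\begin{fct}\label{fct:mecke}
Let $H$ be a Poisson family of mean $\alpha>0$, and let $z$ be one more independent object with the same law. For every bounded $f$,
\[
\E f(H\cup\{z\},z)=\frac1\alpha\,\E\sum_{y\in H}f(H,y).
\]
\end{fct}

\begin{fct}\label{fct:gw}
In a branching process with $\mathrm{Poisson}(\lambda)$ offspring, $\lambda>1$, the size $Y_h$ of generation $h$ has mean $\lambda^h$ and variance $\lambda^h(\lambda^h-1)/(\lambda-1)\le\lambda^{2h}/(\lambda-1)$.
\end{fct}

The \emph{overlap} of two measures is the total mass of their minimum. For probability measures it equals one minus the variation distance.

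\begin{fct}\label{fct:overlap}
Let $G\subseteq Z$ be finite sets and let $M>0$. The uniform distribution on $Z$, and the measure giving weight $1/M$ to each element of $G$, have overlap at least
\[
1-\frac{\big||G|-M\big|+|Z\setminus G|}{M}.
\]
\end{fct}

Indeed, the overlap is $|G|/\max(M,|Z|)$. If $Z$ is empty the bound is zero, so it remains valid whatever replaces the uniform distribution.

\section{A useful procedure: {\sc Estimate-Product}}

Two of our algorithms end by estimating a product of probabilities. As in~\cite{DF}, we bound the variance of the whole product.

\begin{lem}\label{lem:prod}
Suppose we can toss $L$ coins with unknown biases $\gamma_1,\dots,\gamma_L>0$, and we know a bound $B\ge\sum_j1/\gamma_j$. There is a procedure {\sc Estimate-Product} that makes $O(BL/\eps^2)$ tosses and returns an $\eps$-estimate of $\prod_j\gamma_j$ with probability at least $19/20$.
\end{lem}

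\begin{proof}
Let $K=\lceil400L/\eps^2\rceil$. Toss coin $j$ until it has shown heads $K$ times, and let $T_j$ be the number of tosses. The variables $T_j/K$ are independent, with mean $1/\gamma_j$ and relative variance at most $1/K$. Their product has relative variance at most $(1+1/K)^L-1\le\eps^2/200$. By Chebyshev's inequality it is within a factor $1\pm\eps/2$ of its mean, except with probability $1/50$. Return its reciprocal. Abort after $50KB$ tosses, which happens with probability at most $1/50$ by Markov's inequality.
\end{proof}

\section{An $\tilde\Omega((\log N/d)^2/\eps^2)$ lower bound for every family}

We prove the following form of Theorem~\ref{thm:main}. Here $C_0$ is a sufficiently large absolute constant.

\begin{thm}\label{thm:L}
Let $L\ge6$ be an integer, let $\eps\in(0,1]$, and put $m=\lceil(C_0L/\eps)^5\rceil$. Suppose that $\dim^*(\F)\le d$, where $d\ge1$, and that
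\begin{equation}\label{eq:room}
\log N\ge32\,dL\log(2L)\log m.
\end{equation}
Then $\Count_\eps(\F)>L^2/(1000\eps^2)$.
\end{thm}

These parameters are fixed throughout the section.

\subsection{A tree that no query set cuts}

\noindent{\bf Intuition.}
If queries came from a known distribution $\sigma$, we could hide a subtree in a set of small $\sigma$-diameter. A minimax argument will remove the dependence on $\sigma$. This combination of packing and duality is familiar from spanning trees of low crossing number~\cite{CW}.

The difficulty is that a subtree has about $m^t$ nodes at depth $t$. Its clusters must therefore shrink geometrically with respect to the distributions at \emph{all} their ancestors. Enforcing this afresh at each level would exhaust the domain after about $\sqrt{\log N/d}$ levels. We instead enforce it in batches whose lengths are powers of two.

\begin{lem}\label{lem:game}
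Let $\theta=m^{-4}$. To every sequence $(\sigma_0,\dots,\sigma_{j-1})$ of distributions on $\F$, with $0\le j\le L$, one can assign a set $V(\sigma_0,\dots,\sigma_{j-1})$ of at least $\sqrt N$ points so that:
\begin{enumerate}
\item extending the sequence replaces the set by a subset;
\item for every $i<j$, the set has $\sigma_i$-diameter at most $\theta^{j-i}$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $V_j$ for the set assigned to the first $j$ distributions, and put $V_0=[N]$. For $j\ge1$, let $r_j$ be the largest power of two dividing $j$. Let $\tau_j$ be the average of $\sigma_{j-r_j},\dots,\sigma_{j-1}$. By Lemma~\ref{lem:pack}, $V_{j-1}$ splits into at most $(60\theta^{-3r_j})^d\le\theta^{-4dr_j}$ parts of $\tau_j$-diameter at most $\theta^{3r_j}$. Let $V_j$ be a largest part.

Each power of two contributes at most $L$ to $\sum_{j\le L}r_j$, so this sum is at most $L\log(2L)$. By~\eqref{eq:room},
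\[
|V_j|\ge Nm^{-16dL\log(2L)}\ge\sqrt N.
\]

Now let $i<j$, and let $r$ be the power of two with $r\le j-i<2r$. Some $j'$ with $i<j'\le i+r$ is a multiple of $r$. Then $r_{j'}\ge r\ge j'-i$, so $\sigma_i$ is one of the $r_{j'}$ distributions averaged in $\tau_{j'}$. Hence $V_j\subseteq V_{j'}$ has $\sigma_i$-diameter at most $r_{j'}\theta^{3r_{j'}}\le\theta^{2r_{j'}}\le\theta^{j-i}$.
\end{proof}

A \emph{template} is a finite rooted tree with all leaves at depth $L$. We call its nodes \emph{types}. Each internal type $v$ carries a distribution $\nu_v$ on its children, and each leaf type $u$ carries a set $V_u$ of at least $\sqrt N$ points.

Let $v_t$ be the type reached from $v$ by $t$ random steps that follow these distributions. Let $\mu_v$ be the law of the point obtained by walking from $v$ to a leaf $u$ and choosing uniformly from $V_u$. For a type $v$ at depth $j$, put
\[
b_S(v)=\min\{\mu_v(S),1-\mu_v(S)\},\qquad
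\Phi_v(S)=\sum_{t=1}^{L-j}(2m)^t\,\E\,b_S(v_t).
\]

\begin{lem}\label{lem:template}
There is a template in which $\Phi_v(S)\le m^{-2}$ for every type $v$ and every $S\in\F$.
\end{lem}

\begin{proof}
For each sequence $p$ of $j$ distributions we build a tree $T_p$ of depth $L-j$ in which every node satisfies the bound. Its root is labelled $p$, and the label of a child extends that of its parent by one distribution. A leaf labelled $p'$ carries the set $V(p')$. By part 1 of Lemma~\ref{lem:game}, every node $u$ labelled $p'$ then has $\mu_u$ supported on $V(p')$.

We use downward induction on $j$. For $j=L$ the tree is a single leaf. For $j<L$, and for a distribution $\sigma$ on $\F$, let $u_0,u_1,\dots$ be the walk from the root of $T_{(p,\sigma)}$. Define
\[
g_\sigma(S)=\sum_{t=1}^{L-j}(2m)^t\,\E\,b_S(u_{t-1}).
\]
We have $b_S(u)\le2\mu_u(S)(1-\mu_u(S))$, which is the probability that $S$ separates two independent draws from $\mu_u$. The label of $u_{t-1}$ has length $j+t$ and has $\sigma_j=\sigma$. So the support of $\mu_{u_{t-1}}$ has $\sigma$-diameter at most $\theta^t$, and
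\begin{equation}\label{eq:diag}
\E_{S\sim\sigma}\,g_\sigma(S)\le\sum_{t\ge1}(2m\theta)^t\le4m^{-3}<m^{-2}.
\end{equation}

We claim that some finite convex combination of the vectors $g_\sigma\in\mathbb R^\F$ has all coordinates below $m^{-2}$. Otherwise a hyperplane separates their convex hull from the open set of such vectors. Its normal is nonnegative, and can be scaled to a distribution $\sigma^*$ with $\E_{S\sim\sigma^*}g_\sigma(S)\ge m^{-2}$ for every $\sigma$. This contradicts~\eqref{eq:diag} at $\sigma=\sigma^*$.

Attach the trees $T_{(p,\sigma)}$ in this combination to a new root, and use the coefficients as its distribution $\nu$. This gives $T_p$. The empty sequence gives the template.
\end{proof}

\subsection{The hard sets, and answering queries without knowing their size}

Fix this template, and let $\lambda\in[m,2m]$. We grow a random tree $R$ whose nodes have types. The root has the root type. A node of internal type $v$ gets $\mathrm{Poisson}(\lambda\nu_v(u))$ children of type $u$, independently for each child type $u$. A \emph{leaf} of $R$ means a node at depth $L$. A leaf of type $u$ receives an independent uniform point of $V_u$. Let $A$ be the set of these points.

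On query $S$, the \emph{tree oracle} chooses a uniform leaf among those whose point lies in $S$, and returns its point. It returns $\bot$ if there is no such leaf. When there are leaves and their points are distinct, this is the oracle for $\U_A$.

\medskip\noindent{\bf The simulator.}
A \emph{state} consists of a tree of \emph{known} nodes, with their types and the points of the known leaves. It also holds a number $\rho(a,u)\in[0,\nu_v(u)]$ for each known node $a$ of internal type $v$ and each child type $u$. A newly created internal node starts with $\rho(a,\cdot)=\nu_v$, and a newly created leaf of type $u$ receives a uniform point of $V_u$. Initially only the root is known.

A \emph{completion} of the state independently attaches $\mathrm{Poisson}(\lambda\rho(a,u))$ \emph{hidden children} of type $u$ to each known $a$. Below each hidden child it grows an independent tree by the rule above. A completion of the initial state has the law of $R$.

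Given a query $S$, call a type $u$ \emph{inside} if $\mu_u(S)>1/2$, and \emph{outside} otherwise. For $1\le j\le L$, let $P_j$ be the set of pairs $(a,u)$ in which $a$ is a known node at depth $j-1$ and $u$ is an inside child type. Let $p_j=\sum_{(a,u)\in P_j}\rho(a,u)$, and let $K_S$ be the set of known leaves with points in $S$. Put
\[
\varphi_j=p_{j+1}\quad(j<L),\qquad\varphi_L=|K_S|.
\]
All of these refer to the state before the query. The procedure {\sc Simulate} receives $S$ and a number $W\ge0$, and acts as follows.

\begin{enumerate}
\item If $W\ge p_1+\dots+p_L$, set $\rho=0$ on every $P_j$. Return the point of a uniform leaf $z\in K_S$, or $z=\bot$ if $K_S$ is empty, and stop.
\item Otherwise write $W=p_1+\dots+p_{J-1}+\xi p_J$ with $p_J>0$ and $\xi\in[0,1)$. Draw $(a,u)\in P_J$ with probability proportional to $\rho$, and give $a$ a new known child $c$ of type $u$. Set $\rho=0$ on $P_1,\dots,P_{J-1}$, and multiply $\rho$ by $1-\xi$ on $P_J$.
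\item With probability $(1-\xi)^{\varphi_J}$, put $z=c$. With the remaining probability, do the following. If $J<L$, draw $(a',u')\in P_{J+1}$ with probability proportional to $\rho$, and let $z$ be a new known child of $a'$ of type $u'$. If $J=L$, let $z$ be uniform in $K_S$.
\item While $z$ has an internal type $v$, give it a new known child whose type is drawn from $\nu_v$, and replace $z$ by this child. Return the point of $z$.
\end{enumerate}

Steps 3 and 4 do not reduce $\rho$. The procedure never uses $\lambda$.

\begin{lem}\label{lem:sim}
Consider any algorithm that makes $q$ queries from $\F$. Answer them by {\sc Simulate}, using independent exponential variables $W$ of rate $\lambda$. The resulting transcript is within variation distance $q\delta$ of the transcript with the tree oracle of a random $R$, where
\[
\delta=\frac{4qL}m+\frac1{\sqrt{m-1}}+\frac q{m-1}.
\]
\end{lem}

\subsection{Proof of Lemma~\ref{lem:sim}}

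Each call creates at most one known node at each depth. Hence every depth always has at most $q$ known nodes, and $p_j\le q$ and $|K_S|\le q$.

Fix a state and a query $S$. We compare two experiments.
\begin{itemize}
\item Draw a completion $R$, and let the tree oracle choose a leaf $\ell$, or $\bot$.
\item Run {\sc Simulate} to obtain $z$, and then draw a completion $R'$ of the new state.
\end{itemize}
In both we regard the tree as an unordered extension of the \emph{old} known tree, forgetting which other nodes became known. We will show that $(R,\ell)$ and $(R',z)$ are within distance $\delta$.

Let $H_j$ be the set of hidden children in $R$ that come from pairs in $P_j$. If some $H_j$ is nonempty, let $J$ be the least such index, and put
\[
n=|H_J|,\qquad M=(n+\varphi_J)\lambda^{L-J}.
\]
For $J<L$, let $G$ be the set of leaves in the subtrees rooted at $H_J\cup H_{J+1}$. For $J=L$, let $G=H_L\cup K_S$. If every $H_j$ is empty, put $J=\infty$. In that case let $G=K_S$, or $G=\{\bot\}$ if $K_S$ is empty, and put $M=|G|$.

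The first claim is a size-biasing identity, in the spirit of~\cite{LPP}.

\begin{clm}\label{clm:law}
For every bounded $f$, we have $\E f(R',z)=\E\big[\frac1M\sum_{y\in G}f(R,y)\big]$.
\end{clm}

\begin{proof}
Give each node of $H_j$ an independent uniform mark $\xi\in[0,1)$, and place it at position $p_1+\dots+p_{j-1}+\xi p_j$. The positions form a Poisson process of rate $\lambda$ on $[0,\sum_jp_j)$. A point in the $j$th segment has an independent label $(a,u)\in P_j$, with law proportional to $\rho$.

The first point has the law of $W$, where $W\ge\sum_jp_j$ means that there is no point. Given the first point, the remaining hidden children have exactly the intensities left by Step 1 or Step 2. So these steps only reveal information about $R$. A completion of the state they leave has the law of $R$, and $c$ is the node of $H_J$ with the least mark $\xi$. This settles the case $J=\infty$.

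Suppose $J\le L$. Given $R$, a particular node of $H_J$ has the least mark and is selected in Step 3 with probability
\[
\int_0^1(1-\xi)^{n-1}(1-\xi)^{\varphi_J}\,d\xi=\frac1{n+\varphi_J}.
\]
The other branch of Step 3 therefore has probability $\varphi_J/(n+\varphi_J)$.

Every node created in Steps 3 and 4 is an extra independent member added to a Poisson family of subtrees. Given the state after Step 2, that family is independent of the rest of the completion. By Fact~\ref{fct:mecke}, adding the node is equivalent to summing over the family and dividing by its mean. The mean is $\lambda\varphi_J$ for the family $H_{J+1}$ in Step 3, and $\lambda$ for each family in Step 4.

Consequently a leaf under $H_J$ receives weight $(n+\varphi_J)^{-1}\lambda^{-(L-J)}=1/M$. For $J<L$, a leaf under $H_{J+1}$ receives weight
\[
\frac{\varphi_J}{n+\varphi_J}\cdot\frac1{\lambda\varphi_J}\cdot\lambda^{-(L-J-1)}=\frac1M.
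\]
For $J=L$, a leaf of $K_S$ receives weight $1/(n+|K_S|)=1/M$.
\end{proof}

Call $R$ \emph{pure} if, for every hidden child of a known node, the points in its subtree all lie in $S$ when its type is inside, and all lie outside $S$ when its type is outside.

\begin{clm}\label{clm:pure}
$R$ is pure with probability at least $1-4qL/m$.
\end{clm}

\begin{proof}
Consider a node of type $u$ that is not known. If it is internal, then $\mu_u$ is the average of $\mu_{u'}$ over $u'\sim\nu_u$. By Markov's inequality, $u'$ is on the other side from $u$ with probability at most $2b_S(u)$. So the expected number of its children on the other side is at most $4m\,b_S(u)$. If it is a leaf, its point is on the other side with probability $b_S(u)$. The tree is pure unless such a change of side occurs.

Let $a$ be a known internal node of type $v$. Consider the nodes $t$ levels below $a$ that lie in the subtrees of its hidden children. Since $\rho(a,\cdot)\le\nu_v$, the expected sum of $b_S$ over these nodes is at most $\lambda^t\,\E\,b_S(v_t)$. The expected number of changes in these subtrees is thus at most $4m\,\Phi_v(S)\le4/m$. There are at most $qL$ known internal nodes.
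\end{proof}

Let $Z$ be the set of leaves of $R$ with points in $S$. On pure trees with $J=\infty$ we have $Z=K_S$, so the two experiments agree there. On pure trees with $J\le L$ we have $G\subseteq Z$ and $|Z\setminus G|=X$, where $X$ is defined as follows. If $J=L$ then $X=0$. If $J<L$ then $X$ is $|K_S|$ plus the number of leaves in the subtrees rooted at $H_{J+2}\cup\dots\cup H_L$.

By Claims~\ref{clm:law} and~\ref{clm:pure} and Fact~\ref{fct:overlap}, the distance between the experiments is at most
\begin{equation}\label{eq:tv}
\frac{4qL}m+\E\left[\frac{\big||G|-M\big|+X}M\;\mathbf 1_{J\le L}\right].
\end{equation}

If $J=L$ the fraction is zero. Otherwise condition on $J$ and $n$, and put $h=L-J$. Then $|G|$ is a sum of $n$ copies of $Y_h$ and $\mathrm{Poisson}(\lambda\varphi_J)$ copies of $Y_{h-1}$, all independent. By Fact~\ref{fct:gw} its mean is $M$, and its variance is
\[
n\,\mathrm{Var}\,Y_h+\lambda\varphi_J\,\E Y_{h-1}^2\le\frac{(n+\varphi_J)\lambda^{2h}}{\lambda-1}\le\frac{M^2}{m-1}.
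\]
Under the same conditioning,
\[
\E X\le q+\sum_{i=J+2}^L\lambda q\cdot\lambda^{L-i}\le\frac{q\lambda^h}{\lambda-1}\le\frac{qM}{m-1}.
\]
Hence~\eqref{eq:tv} is at most $\delta$.

We finish with a hybrid argument of the kind used in~\cite{CRS}. In the $i$th hybrid, the first $i$ queries are answered by {\sc Simulate}. We then draw a completion and answer the remaining queries by its tree oracle. Hybrid 0 is the real interaction, and hybrid $q$ is the simulated one. Given the first $i$ steps and the next query, hybrids $i$ and $i+1$ apply the same randomized function to $(R,\ell)$ and to $(R',z)$, respectively. They are therefore within distance $\delta$, and the lemma follows.\qed

\subsection{Proofs of Theorems~\ref{thm:L} and~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:L}]
Suppose that an algorithm counts with $q\le L^2/(1000\eps^2)$ queries. Put $\eta=4\eps/L\le2/3$, and consider $\lambda\in\{m,me^\eta\}\subseteq[m,2m]$. For $C_0$ large, each of the following is at most $1/100$.
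\begin{itemize}
\item The probability that the number of leaves is not within a factor $1\pm\eps/2$ of $\lambda^L$. By Fact~\ref{fct:gw} it is at most $4/(\eps^2(m-1))$.
\item The probability that two leaves have the same point. It is at most $\E[Y_L^2]/\sqrt N\le2(2m)^{2L}m^{-16L}$, by~\eqref{eq:room}.
\item The error $q\delta$ in Lemma~\ref{lem:sim}.
\end{itemize}
Outside the first two events, a correct output is less than $m^Le^{2\eps}$ when $\lambda=m$, and greater than $m^Le^{2\eps}$ when $\lambda=me^\eta$. Running the algorithm against {\sc Simulate} therefore identifies $\lambda$ from $q$ exponential samples, with probability more than $0.6$ in each case. So the two laws of the samples are at distance more than $0.2$.

However, the relative entropy between exponential laws of rates $m$ and $me^\eta$ is $e^\eta-1-\eta\le\eta^2$. By Pinsker's inequality the distance is at most $\eta\sqrt{q/2}<0.1$, a contradiction.
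\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor}]
Let $\Gamma=\log(2\Lambda/\eps)\ge1$. For $L\le\Lambda$ we have $\log(2L)\log m=O(\Gamma^2)$. So $L=\lfloor\Lambda/(C_1\Gamma^2)\rfloor$ satisfies~\eqref{eq:room} for a large constant $C_1$. If $C\ge6C_1$ then $L\ge6$, and Theorem~\ref{thm:L} gives the bound.

Given an $(\eps,1/4)$-evaluator, draw $x\sim\U_A$ and take the median of a constant number of evaluations of $x$. Its reciprocal is an $\eps$-estimate of $|A|$ with probability at least $2/3$. The claim about entropy follows since $\U_A$ has entropy $\ln|A|$.

Finally, take $\eps=1$ and $w=2m^L$. Outside the two exceptional events, the hard sets have $|A|\le w$ in one case and $|A|\ge e^4m^L/2>2w$ in the other. In the second case $\U_A$ is $1/2$-far from every distribution with support size at most $w$. So a tester would also identify $\lambda$.
\end{proof}

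\section{Matching algorithms}

\subsection{An $\tilde O((\log N/d)^2/\eps^2)$-query evaluator}

We prove Theorem~\ref{thm:upper}. Let $\Sigma=[2^d]$ and $L=\lceil(\log N)/d\rceil$. After padding with points of mass zero, identify $[N]$ with $\Sigma^L$ in lexicographic order. Let $\F_d$ consist of the sets
\[
\{u\}\times T\times\Sigma^{L-j},\qquad 1\le j\le L,\quad u\in\Sigma^{j-1},\quad T\subseteq\Sigma.
\]
Each is a union of at most $2^{d-1}$ intervals. Two sets with different prefixes $u$ are nested or disjoint. Sets with a common prefix form at most $2^d+1$ cells. Hence $\dim^*(\F_d)\le d$.

\medskip\noindent{\bf Intuition.}
We have $D(x)=\prod_jP_j(x_j)$, where $P_j$ is the law of the $j$th symbol given the prefix $x_1\dots x_{j-1}$. The oracle gives unrestricted conditional access to each $P_j$. As in~\cite{FJOPS,AFL25}, we compare $x_j$ with a random set of suitable density. To keep errors from accumulating over the $L$ factors, we write each factor \emph{exactly} as a ratio of two coin biases. The identity we use is of the same kind as Bennett's acceptance ratio~\cite{Ben}.

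\medskip
Fix a distribution $P$ on $\Sigma$ and a symbol $a$ with $w=P(a)>0$. Let $c=P(\{y:P(y)\le w\})$. For $p\in(0,1]$, let $T$ contain each symbol other than $a$ independently with probability $p$. We define two coins, drawing $T$ afresh for every toss.
\begin{itemize}
\item Draw $y\sim P$. The coin $\alpha(p)$ shows heads if $y\ne a$ and a draw from $P$ conditioned on $T\cup\{a,y\}$ equals $a$.
\item The coin $\beta(p)$ shows heads if a draw from $P$ conditioned on $T\cup\{a\}$ differs from $a$.
\end{itemize}
We use the same symbols for the biases of the coins.

\begin{lem}\label{lem:coins}
We have $p\,\alpha(p)=w\,\beta(p)$, and $\beta(2p)\le2\beta(p)$ for $p\le1/2$. If $3/32\le\beta(p)\le5/16$, then $\alpha(p)\ge c/14$.
\end{lem}

\begin{proof}
Put $Q(p)=\sum_{y\ne a}P(y)\,\E[1/(w+P(T\cup\{y\}))]$. By definition $\alpha(p)=wQ(p)$. Summing over the returned symbol $y$, and conditioning on $y\in T$, gives $\beta(p)=pQ(p)$. Since $Q$ is nonincreasing, the first two assertions follow.

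If $P(y)\le w$, then $w+P(T\cup\{y\})\le2(w+P(T))$. Hence $\alpha\ge(c-w)(1-\beta)/2\ge(c-w)/3$. Also $\alpha\ge w\beta\ge w/11$. Together these give $c\le14\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For a point $x$, let $w_j$ and $c_j$ be the values of $w$ and $c$ for $P_j$ and $x_j$. If $x\sim D$, then $\Pr[c_j\le t]\le t$ for all $t$. Hence $\E\min\{1/c_j,2L/\kappa\}\le1+\ln(2L/\kappa)$. By a union bound and Markov's inequality, all $x$ outside a set of mass $\kappa$ satisfy
\begin{equation}\label{eq:good}
c_j\ge\frac\kappa{2L}\ \text{ for all }j,\qquad
\sum_j\frac1{c_j}\le B:=\frac{2L}\kappa\Big(1+\ln\frac{2L}\kappa\Big).
\end{equation}
Fix such an $x$, and note that $w_j\ge2^{-d}c_j$.

For each $j$, first estimate $w_j$ to within $1/8$. If the estimate is at least $3/8$, then $w_j\ge1/4$. In this case put $p_j=\beta_j=1$, and let $\alpha_j=w_j$ be the coin that tests whether a draw from $P_j$ equals $x_j$.

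Otherwise $w_j\le1/2$, so $\beta(1)\ge1/2$. For $I=d+\lceil\log(16L/\kappa)\rceil$ we have $\beta(2^{-I})\le2^{-I}/w_j\le1/8$. Run a binary search over $p\in\{2^{-i}:0\le i\le I\}$, estimating $\beta(p)$ to within $1/16$. It finds $p_j$ whose estimate is below $1/4$, while that of $2p_j$ is at least $1/4$. Put $\alpha_j=\alpha(p_j)$ and $\beta_j=\beta(p_j)$. By Lemma~\ref{lem:coins}, $3/32\le\beta_j\le5/16$.

With $\tilde O(L)$ queries in total, all these estimates are accurate with probability at least $9/10$. In both cases we then have $w_j=p_j\alpha_j/\beta_j$, with $\alpha_j\ge c_j/14$ and $\beta_j\ge1/11$.

Apply {\sc Estimate-Product} with accuracy $\eps/2$ to $\prod_j\alpha_j$ and to $\prod_j\beta_j$. By~\eqref{eq:good} we may use the bounds $14B$ and $11L$. This takes $O(BL/\eps^2)$ queries, and gives an $\eps$-estimate of $D(x)=\prod_jw_j$ with overall probability at least $4/5$. The bound for counting follows as in the proof of Corollary~\ref{cor}.
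\end{proof}

\subsection{The threshold at VC dimension $\log\log N$}

\begin{proof}[Proof of Theorem~\ref{thm:vc}]
A family of VC dimension at most $(1-\gamma)\log\log N$ has $\dim^*\le2(\log N)^{1-\gamma}$. So the first statement follows from Theorem~\ref{thm:main}.

For the second we use hashing, as in~\cite{Sto}, but with only logarithmically many hash functions. Let $\zeta$ be a small constant multiple of $\eps$. Let $n=\lceil\log N\rceil$ and $M=\lceil10n/\zeta^2\rceil$, and choose $h_1,\dots,h_M:[N]\to\{0,1\}^n$ uniformly at random. An \emph{$(i,j)$-cell} is the set of points at which $h_i$ has a given $j$-bit prefix. Let $\F$ consist of all cells.

For fixed $i$, any two cells are nested or disjoint, so the cells have at most $2v$ traces on $v$ points. If $\F$ shatters $v$ points, then $2^v\le2vM$. Hence $v\le(1+o(1))\log\log N$.

Let $|A|=w$. Coin $j$ draws $x\sim\U_A$ and a uniform $i$, and shows heads if a draw from the $(i,j)$-cell of $x$ equals $x$. Its bias is the number of $(i,j)$-cells that meet $A$, summed over $i$ and divided by $Mw$. Put $t=w/2^j$ and $\psi(t)=(1-e^{-t})/t$. Over the choice of the $h_i$, the bias has mean $(1-(1-t/w)^w)/t$. This is within $1/w$ of $\psi(t)$, because $0\le e^{-t}-(1-t/w)^w\le t^2e^{-t}/w$.

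The bias depends on $Mw$ independent hash values, each of which affects it by at most $1/(Mw)$. By the bounded differences inequality, it is within $\zeta$ of its mean except with probability $2e^{-2\zeta^2Mw}\le2e^{-20nw}$. There are at most $N^w$ sets of size $w$. By a union bound we can fix the $h_i$ so that this holds for all $A$ and all $j$.

The algorithm first draws a constant number of samples, which with high probability either list $A$ or show that $w>1/\zeta$. In the latter case coin $j$ has bias $\psi(w/2^j)\pm2\zeta$. This is below $1/4$ for $j=0$ and above $0.6$ for $j=n$. A binary search with estimates accurate to $\zeta$ finds $j$ whose estimate is at least $1/2$, while that of $j-1$ is below $1/2$. It uses $O(\log n\cdot\log\log n)$ queries.

The function $\psi$ is decreasing, with $\psi(1)>0.63$ and $\psi(2)<0.44$. So $t=w/2^j$ lies in $[1/2,2]$. We know $\psi(t)$ to within $3\zeta$, and $|\psi'|$ is bounded away from zero on $[1/4,4]$. Inverting $\psi$ gives an $\eps$-estimate of $t$, and hence of $w$.
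\end{proof}

\section{Characterizing the oracles that can count}

In this section we prove Theorem~\ref{thm:split}.

\subsection{An $\Omega(s^{1/3})$ lower bound}\label{sec:splitlb}

\noindent{\bf Intuition.}
Take a sparse random sample of a distribution that $\F$ cannot split. Small query sets then contain no new points of the sample, and large ones return new points without collisions.

\medskip
We may assume that $\eps=1$ and that $k=s-1$ is large. There is a distribution $\mu$ under which every point has mass below $1/k$, and every $S\in\F$ is either \emph{small}, with $\mu(S)<1/k$, or \emph{large}, with $\mu(S)\ge1/2$.

Let $w\in\{k^{2/3},100k^{2/3}\}$, and put each $x$ in $A$ independently with probability $w\mu(x)$. Then $w/2\le|A|\le2w$ except with probability $4/w$. So a correct estimate of $|A|$ identifies $w$.

We simulate $q\le ck^{1/3}$ queries without knowing $w$. The state is the set $K$ of points returned so far. A completion is $K\cup B$, where $B$ contains each $x\notin K$ independently with probability $w\mu(x)$. As in Lemma~\ref{lem:sim}, we compare the joint law of the completion and the answer in the two experiments.
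\begin{itemize}
\item If $S$ is small, return a uniform point of $K\cap S$, or $\bot$ if there is none. The experiments agree unless $B$ meets $S$, which has probability at most $w/k$.
\item If $S$ is large, draw $y$ from $\mu$ conditioned on $S\setminus K$, add it to $K$, and return it. Put $M=w\mu(S\setminus K)\ge w/4$ and $G=B\cap S$, using the old $K$. The new completion is the old one conditioned on $y\in B$. So the pair $(B,y)$ has probability $\Pr[B]/M$ for $y\in G$. The size $|G|$ has mean $M$ and variance at most $M$. By Fact~\ref{fct:overlap}, the distance is at most $2/\sqrt w+4q/w$.
\end{itemize}
By the hybrid argument, the total error is at most $q(w/k+2/\sqrt w+4q/w)\le102c+4c^2$. For a small constant $c$, the transcripts for the two values of $w$ are thus within distance $1/10$ of each other. So the algorithm cannot count.\qed

\medskip
The exponent $1/3$ is optimal. With pairs one can estimate $|A|$ by collisions in $O(\sqrt{|A|})$ queries, or by comparing uniform points with a sampled point in $O(N/|A|)$ queries; compare~\cite{RT}. The smaller of these is $O(N^{1/3})$.

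\subsection{An algorithm for intersection-closed families}

\noindent{\bf Intuition.}
The definition of $s$ supplies a splitting set for a \emph{known} distribution, and the difficulty is to find one from samples. We use multiplicative weights, in the manner of~\cite{HR}, to show that a small fixed subfamily always contains one.

\begin{lem}\label{lem:mw}
There is $\F_0\subseteq\F$ with $\log|\F_0|=O(\log N\cdot\log(s\log N))$ such that every distribution $P$ has either a point of mass at least $1/(4s)$, or a set $S\in\F_0$ with $1/(4s)\le P(S)\le3/4$.
\end{lem}

\begin{proof}
For each distribution $\mu$ fix a witness $S(\mu)$ from the definition of $s$. It is either a point of mass at least $1/s$, or a member of $\F$ with mass in $[1/s,1/2]$. Start with $\mu$ uniform, and repeat the following with $S=S(\mu)$.
\begin{itemize}
\item If $P(S)<1/(4s)$, halve the weights in $S$ and normalize. The relative entropy of $P$ with respect to $\mu$ changes by $P(S)\ln2+\ln(1-\mu(S)/2)\le-1/(4s)$.
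\item If $S$ is a witness of the second kind and $P(S)>3/4$, double the weights in $S$ and normalize. The change is $-P(S)\ln2+\ln(1+\mu(S))\le-1/10$.
\item Otherwise stop. The witness $S$ is as required.
\end{itemize}
The relative entropy starts at no more than $\ln N$ and stays nonnegative. So there are at most $T=(4s+10)\ln N$ updates, of which at most $10\ln N$ are doublings. The final witness is determined by the number of updates and the positions of the doublings. As $P$ varies it therefore takes at most $(T+1)^{10\ln N+1}$ values. Let $\F_0$ consist of $[N]$ and those values that lie in $\F$.
\end{proof}

The algorithm starts with $C_0=[N]$. At stage $j$, let $P=\U_{A\cap C_j}$, and draw $O(s\log(N|\F_0|))$ samples from $C_j$. By the Chernoff bound, except with probability $1/(200N)$, every singleton and every member $S$ of $\F_0$ has empirical mass within $\max\{P(S),1/s\}/20$ of $P(S)$.

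By Lemma~\ref{lem:mw}, we then find either a singleton with empirical mass at least $1/(5s)$, or a member of $\F_0$ with empirical mass in $[1/(5s),4/5]$. Call it $S_j$, and put $C_{j+1}=C_j\cap S_j$. Its true mass $\gamma_j=P(S_j)$ is at least $1/(7s)$, and in the second case it is at most $0.85$. We stop when $C_{j+1}$ is a single point. Until then $C_{j+1}\in\F$, by closure under intersection.

Since $|A\cap C_j|$ decreases geometrically and stays positive, there are at most $1+7\ln N$ stages. We abort if this number is exceeded. At the end $\prod_j\gamma_j=1/|A|$, and one query to $C_j$ tosses a coin of bias $\gamma_j$. Now {\sc Estimate-Product}, with $B=O(s\log N)$, gives an $\eps$-estimate of $|A|$ using $O(s\log^2N/\eps^2)$ more queries. The total failure probability is below $1/3$. This completes the proof of Theorem~\ref{thm:split}.\qed

\medskip
Closure under intersection cannot be dropped. For even $N$, the sets of size at least $N/2$ have splitting number at most 4. Yet the argument of Section~\ref{sec:splitlb}, with $\mu$ uniform, shows that they require $\Omega(N^{1/3})$ queries.

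\section{Conclusion}

We have shown that the cost of counting and evaluation with conditional samples trades off quadratically against the dual VC dimension of the query sets. Among intersection-closed families, the splitting number decides whether polylogarithmic counting is possible at all.

Some questions remain. One is whether the $\mathrm{poly}(\log\log N)$ loss in Theorem~\ref{thm:main} is necessary. Another is to find a finer parameter for families of full dual dimension, such as subcubes, about which Theorem~\ref{thm:main} says nothing.

A third is to characterize the families that allow evaluation of \emph{arbitrary} distributions. Here the splitting number is not enough. The sets containing a fixed point $z$ are intersection-closed and have splitting number at most 4. But when $D(z)=1/2$, each of their queries can be simulated by at most two ordinary samples in expectation.

\end{document}
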